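\documentclass[12pt,oneside]{amsart}
\usepackage{amssymb,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Mi}{\operatorname{Mi}}

\begin{document}

\title[The only obstruction to polynomial bases]{Kuznetsov's Tables Are the Only Obstruction to Polynomial Implicational Bases in Hereditary Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kuznetsov's binary table $K_k$ has $3k$ rows and $2k+1$ columns, and every implicational basis of its closure system has at least $2^k$ implications. We prove that the canonical (Duquenne--Guigues) basis of a table of size $N$ without a subtable $K_k$ has $N^{O(k^2\log 2k)}$ implications and can be computed in time of the same form. Hence a class of tables closed under deletion of rows and columns has bases of polynomial size if and only if it omits some $K_k$. For fixed $k$, the bounds remain polynomial after the removal of any rows and the addition of a fixed number of arbitrary sets, and the Singleton Horn Extension problem is solvable in polynomial time from any basis of a closure system with a $K_k$-free table. For the canonical direct basis and the $D$-basis, one smaller series of tables determines which of these classes keep polynomial size under such updates.
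\end{abstract}

\maketitle

\section{Introduction}

A knowledge base written in Horn logic supports fast reasoning as long as its formula is short. When the data change, the formula has to be rewritten, and no short formula may exist any more. One would like to know for which data this can happen.

A definite Horn formula on a finite set $X$ can be read as a set of \emph{implications}, and its models form a \emph{closure system} on $X$. The same system can be given by a \emph{binary table}, or formal context, whose rows generate the closed sets by intersection. An update adds a row to the table or removes one. Computing a basis from a table by successive additions goes back to Mannila and R\"aih\"a \cite{MR92} and Wild \cite{W95}. The task of rewriting a given basis after one addition is the \emph{Singleton Horn Extension} (SHE) problem of Adaricheva, Sloan, Sz\"or\'enyi and Tur\'an \cite{ASST}, who showed that the result may need exponential size. Adaricheva and Ninesling \cite{AN18} gave update procedures for the canonical direct basis and the $D$-basis, and observed that the underlying body-building formula can fail when the basis is not direct. Both of these bases can be exponentially longer than the \emph{canonical basis} of Guigues and Duquenne \cite{GD86}, which has the least possible number of implications.

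The canonical basis can itself be exponential in the size of the table. The standard example is Kuznetsov's table $K_k$ \cite{K04}, and an earlier example for database relations is in \cite{MR92b}. Moreover, Babin \cite{B26} recently proved that the canonical basis of a general table cannot be computed in output-polynomial time unless $\mathrm{P}=\mathrm{NP}$. On the positive side, tables without a large contranominal scale have polynomially many closed sets and short bases, see Albano and Chornomaz \cite{AC17} and Albano \cite{A17}. That condition is far from necessary, since a short basis may describe exponentially many closed sets.

In this paper we find the exact condition for \emph{hereditary} classes of tables, those closed under deletion of rows and columns. Such a class has bases of polynomial size if and only if it omits some $K_k$, and in that case the canonical basis can be computed in polynomial time. There is no intermediate rate of growth. For an individual table, the largest $k$ for which $K_k$ is a subtable determines, up to a polylogarithmic factor, the logarithm of the largest canonical basis that can result from removing rows and adding one set.

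The closest results of this kind concern transversals. A hereditary class of graphs has polynomially many maximal independent sets exactly when it omits some induced matching \cite{BY89,Al07}, and Yolov \cite{Y16} proved an analogue for minors of clutters of bounded rank. Mary \cite{M24} enumerates minimal transversals in incremental polynomial time when the VC-dimension is bounded. Minimal transversals correspond to the canonical direct basis, so these results do not tell when the canonical basis is short. In our proof we combine the minimax theorem with sampling in bounded VC-dimension. We borrow this combination from Bousquet, Lagoutte and Thomass\'e \cite{BLT14} and Moran and Yehudayoff \cite{MY16}. It is also used in \cite{CA26}.

Section \ref{prep} introduces the tables to be excluded. In section \ref{direct} we treat the canonical direct basis, where a short argument is enough. Section \ref{forks} contains the two lemmas behind the main result. The algorithm and the characterization, Theorems \ref{main} and \ref{dich}, are in section \ref{alg}. In section \ref{update} we apply them to updates and to the SHE problem for arbitrary bases. The last section discusses the complexity bounds.

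\section{Binary tables and their bases}\label{prep}

A \emph{table} on $X$ is a family $\M$ of subsets of $X$, called \emph{rows}. Elements of $X$ are also called \emph{columns}. We write $n=|X|$ and $m=|\M|$, and call $N=n+m$ the \emph{size} of the table. All estimates assume $n\geq 2$, and logarithms are to base $2$. We abbreviate $Y\cup\{x\}$ to $Y\cup x$, and $Y\setminus\{x\}$ to $Y\setminus x$.

The closure $\varphi(Y)$ of $Y\subseteq X$ is the intersection of the rows containing $Y$, or $X$ if there are none. The closed sets form the closure system $\F_\M$. It will be convenient to work with the complements $X\setminus M$ of the rows, which we call \emph{gaps}. The family of gaps is denoted $\E$. By definition,
\begin{equation}\label{rule}
v\in\varphi(Y)\quad\Longleftrightarrow\quad\text{every gap containing $v$ meets $Y$.}
\end{equation}

An implication $Y\to Y'$, with \emph{body} $Y\subseteq X$ and \emph{head} $Y'\subseteq X$, \emph{holds} on a set $W$ if $Y\not\subseteq W$ or $Y'\subseteq W$. A set of implications is a \emph{basis} if the sets on which all of them hold are exactly the closed sets. The size of a basis is its number of implications. We consider three bases.

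The \emph{canonical basis} has minimum size among all bases \cite{GD86}, and it can be computed from any basis in polynomial time \cite{D92}. These are the only facts about it that we use.

The \emph{canonical direct basis} consists of all $T\to d$ such that $T$ is a minimal subset of $X\setminus d$ with $d\in\varphi(T)$, see \cite{BM10}.

For the \emph{$D$-basis} \cite{ANR13}, one first keeps a single copy of each repeated column. Put $T_\downarrow=\bigcup_{x\in T}\varphi(\{x\})$. One then deletes from the canonical direct basis every $T\to d$ with $|T|\geq2$ for which that basis has another implication $T'\to d$ with $T'\subseteq T_\downarrow$.

A \emph{subtable} of $\M$ is a table $\{M\cap A: M\in\M'\}$ on $A$, where $A\subseteq X$ and $\M'\subseteq\M$. A table \emph{contains} $K$ if it has a subtable equal to $K$ up to the names of the columns, and is \emph{$K$-free} otherwise. A class of tables is \emph{hereditary} if it includes every table contained in one of its members.

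Deleting columns is closely related to adding a set. Adding the row $A$ turns $\F=\F_\M$ into
\[
\F(A)=\F\cup\{F\cap A: F\in\F\}.
\]
The members of $\F(A)$ inside $A$ are exactly the closed sets of the table obtained by deleting the columns outside $A$.

\begin{definition}
For $k\geq1$, the tables $J_k$ and $K_k$ have columns $d,x_1,y_1,\dots,x_k,y_k$. The gaps of $J_k$ are the sets $\{d,x_i,y_i\}$, $i\leq k$. The gaps of $K_k$ are
\[
\{d,x_i,y_i\},\qquad\{x_i\},\qquad\{y_i\},\qquad i\leq k.
\]
\end{definition}

The case $q=2$ of the next example is Kuznetsov's lower bound for $K_k$.

\begin{example}\label{kuz}
Let $X$ be the disjoint union of $\{d\}$ and blocks $B_1,\dots,B_k$, each with $q\geq2$ elements. Take as gaps the sets $B_i\cup d$ and all singletons other than $\{d\}$.

Let $T$ consist of one element from each block. By (\ref{rule}), $\varphi(T)=T\cup d$, and all proper subsets of $T$ are closed. Every basis has an implication that fails on $T$. Its body is a non-closed subset of $T$, so it is $T$ itself. Thus every basis has at least $q^k$ implications.
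\end{example}

A \emph{contranominal scale} is a table whose gaps are all the singletons. Since $K_k$ contains one on $2k$ columns, excluding a contranominal scale also excludes some $K_k$. Excluding $K_k$ is a much weaker requirement.

\begin{example}\label{three}
Let $X$ be the disjoint union of $\{d\}$ and blocks $B_i=\{x_i,y_i,z_i\}$, $i\leq p$, where $p\geq2$. The gaps are the sets $P\cup d$, with $P$ a two-element subset of a block.

This table is $K_2$-free. Indeed, all gaps have three elements and contain $d$. So $d$ would be the common column of the two large gaps in a copy of $K_2$, and no gap could supply the singletons.

The table contains $J_p$ and a contranominal scale on $p$ columns, and it has $5^p$ closed sets. Its $D$-basis includes the $3^p$ implications $T\to d$ in which $T$ has two elements in each block. Yet it has a basis of size $3p+2$, formed by $d\to X$, $X\setminus d\to d$, and $P\to B_i$ for the pairs $P\subseteq B_i$.
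\end{example}

A family of sets \emph{shatters} $Y$ if every subset of $Y$ is a \emph{trace} $R\cap Y$ of a member $R$ of the family. The \emph{VC-dimension} is the largest size of a shattered set. By the Sauer--Shelah lemma \cite{S72}, a family of VC-dimension at most $h\geq1$ has at most $\sum_{i\leq h}\binom{s}{i}$ traces on a set of at most $s$ elements. This number is at most $(es/h)^h$ when $s\geq h$.

The \emph{dimension} of a table is the least $\delta\geq1$ that bounds the VC-dimension both of $\E$ and of the dual family of sets $\{E\in\E: v\in E\}$, $v\in X$.

\begin{lemma}\label{dim}
Every table has $\delta\leq\log N$. A $K_k$-free table has $\delta\leq 3k$ and at most $(n+1)^{2k}$ rows.
\end{lemma}

\begin{proof}
Shattering $h$ points takes $2^h$ sets, which gives the first claim. If the gaps shatter $2k+1$ columns, then the table contains $K_k$. If the dual family shatters $3k$ gaps, name them $H_i,G_i,G_i'$, $i\leq k$. Choose a column $d$ which, among these gaps, lies exactly in $H_1,\dots,H_k$. Similarly, choose $x_i$ exactly in $H_i,G_i$, and $y_i$ exactly in $H_i,G_i'$. This is again a copy of $K_k$. The bound on the number of rows follows from the Sauer--Shelah lemma with $h=2k$.
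\end{proof}

\section{Size of the canonical direct basis}\label{direct}

The canonical direct basis of $J_k$ has $2^k$ implications with head $d$. Excluding this table is enough for a polynomial bound.

\begin{theorem}\label{cd}
The canonical direct basis and the $D$-basis of a $J_k$-free table have at most $n(mn+1)^{k-1}\leq N^{2k-1}$ implications. Given the table and $k$, both can be computed in time $N^{O(k)}$.
\end{theorem}

\begin{proof}
Fix $d\in X$ and let $\mathcal H=\{E\setminus d: d\in E\in\E\}$. By (\ref{rule}), the bodies of the implications with head $d$ are the minimal \emph{transversals} of $\mathcal H$, that is, the minimal subsets of $X\setminus d$ meeting all its members. For a set $P$ of pairs $(x,H)$ with $x\in H\in\mathcal H$, put
\[
W(P)=\bigcup_{(x,H)\in P}(H\setminus x).
\]

Let $T$ be a minimal transversal. For each $x\in T$ choose $H_x\in\mathcal H$ with $H_x\cap T=\{x\}$, and let $P_0=\{(x,H_x):x\in T\}$. Then $T$ is disjoint from $W(P_0)$, and every transversal disjoint from $W(P_0)$ contains $T$. So $T$ is the only minimal transversal disjoint from $W(P_0)$.

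Take a minimal $P\subseteq P_0$ with $W(P)=W(P_0)$. For each $(x,H_x)\in P$ there is $y_x\in H_x\setminus x$ that lies in no set $H_{x'}\setminus x'$ coming from another pair of $P$. As $y_x\notin T$, it does not lie in $H_{x'}$ either. Hence the gaps $H_x\cup d$ and the columns $d,x,y_x$, for $(x,H_x)\in P$, form a copy of $J_{|P|}$ when $P\neq\emptyset$. Therefore $|P|\leq k-1$.

There are at most $(mn+1)^{k-1}$ sets $P$ of this size, and $P$ determines $T$. To list the bodies, go through all such $P$, and whenever $X\setminus(W(P)\cup d)$ is a transversal, shrink it to a minimal one. The $D$-basis is a subset of the result and is extracted by pairwise comparisons.
\end{proof}

\section{Quasi-closed sets and forks of a table}\label{forks}

By Example \ref{three}, a $K_k$-free table may have an exponential canonical direct basis. We therefore need a way to select few implications, and we start from a standard criterion for the selection to be sufficient.

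A set $Q$ is \emph{quasi-closed} if it is not closed, and every $Y\subseteq Q$ satisfies $\varphi(Y)\subseteq Q$ or $\varphi(Y)=\varphi(Q)$.

\begin{proposition}\label{crit}
Let $\Sigma$ consist of implications of the form $T\to\varphi(T)$. If on every quasi-closed set some implication of $\Sigma$ fails, then $\Sigma$ is a basis.
\end{proposition}

\begin{proof}
Clearly $\Sigma$ holds on the closed sets. Suppose it holds on a non-closed set, and take a minimal such set $Q$. For $Y\subseteq Q$, it also holds on $Q\cap\varphi(Y)$. If this intersection equals $Q$, then $\varphi(Y)=\varphi(Q)$. Otherwise it is a closed set containing $Y$, so $\varphi(Y)\subseteq Q$. Thus $Q$ is quasi-closed, a contradiction.
\end{proof}

The singleton gaps of $K_k$ avoid $d$. To make use of $K_k$-freeness, we would like to separate elements from $Q$ by gaps that avoid some fixed $d\in\varphi(Q)\setminus Q$. The first lemma shows that this is possible inside the intersection of two rows, and that one further element of $Q$ is then enough to generate $d$.

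\begin{lemma}\label{local}
Let $Q$ be a quasi-closed set that meets some gap. Then there are $u\in Q$, $d\notin Q$, and an intersection $V$ of two rows, not necessarily distinct, such that $d\notin V$ and the set $F=Q\cap V$ satisfies
\begin{itemize}
\item[(a)] $\varphi(F\cup d)\cap V=F$;
\item[(b)] $d\in\varphi(F\cup u)$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose a gap $E_0$ such that $E_0\cap Q$ is minimal among the non-empty traces of gaps on $Q$. Pick $u\in E_0\cap Q$ and put $F=Q\setminus E_0$. By (\ref{rule}), $\varphi(F)$ is disjoint from $E_0$. In particular $u\notin\varphi(F)$, so $\varphi(F)\neq\varphi(Q)$. Since $Q$ is quasi-closed, $\varphi(F)\subseteq Q\setminus E_0=F$. Thus $F$ is closed.

Choose $d\in\varphi(Q)\setminus Q$ with $\varphi(F\cup d)$ minimal under inclusion. As $d\notin F$, there is a gap $E_1$ containing $d$ and disjoint from $F$. Put $V=X\setminus(E_0\cup E_1)$. Then $d\notin V$ and $Q\cap V=F$.

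(a) Suppose that $v\in\varphi(F\cup d)\cap V$ and $v\notin F$. Then $v\in\varphi(Q)\setminus Q$ and $\varphi(F\cup v)\subseteq\varphi(F\cup d)$. By the choice of $d$ these closures are equal, so $d\in\varphi(F\cup v)$. But $E_1$ contains $d$ and is disjoint from $F\cup v$, which contradicts (\ref{rule}).

(b) Let $H$ be a gap containing $d$. It meets $Q$, because $d\in\varphi(Q)$. If it were disjoint from $F\cup u$, then $H\cap Q$ would be a non-empty subset of $(E_0\cap Q)\setminus u$, contrary to the choice of $E_0$.
\end{proof}

There can still be exponentially many sets $F$. The second lemma provides a short description from which we will be able to find enough elements of $F$.

\begin{definition}
Let $d\in X$. A \emph{$d$-fork} is a tuple $f=(a,b,H,G,G')$, where $d,a,b$ are distinct columns and $H,G,G'$ are gaps whose traces on $\{d,a,b\}$ are $\{d,a,b\}$, $\{a\}$ and $\{b\}$, respectively. We write $a_f=a$, $b_f=b$ and $Z_f=H\cup G\cup G'$. Two $d$-forks $f,g$ \emph{interfere} if $Z_f$ meets $\{a_g,b_g\}$ or $Z_g$ meets $\{a_f,b_f\}$.
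\end{definition}

Every fork interferes with itself. If $k$ of the $d$-forks are pairwise non-interfering, then their $2k$ columns $a_f,b_f$ are distinct. Together with $d$ and the gaps of these forks, they form a copy of $K_k$.

We use von Neumann's minimax theorem and two further results. The second is the sampling theorem of Li, Long and Srinivasan, with its accuracy parameter set to $1/7$ and its failure probability to $1/2$.

\begin{proposition}[\cite{MS65}]\label{ms}
Suppose a finite simple graph has no clique with more than $k$ vertices. Then two vertices drawn independently from any one probability distribution are adjacent with probability at most $1-1/k$.
\end{proposition}

\begin{proposition}[\cite{LLS01}]\label{lls}
There is an absolute constant $c_0$ with the following property. Let $\mathcal R$ be a family of subsets of a finite set $\Omega$, of VC-dimension at most $h\geq1$. Let $\nu$ be a probability distribution on $\Omega$, and let $0<\varepsilon\leq1/2$. Then there is a non-empty sequence of at most $c_0h\varepsilon^{-1}\log(1/\varepsilon)$ points of $\Omega$ whose empirical distribution $\hat\nu$ satisfies
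\[
|\hat\nu(R)-\nu(R)|\leq\tfrac17\bigl(\varepsilon+\nu(R)+\hat\nu(R)\bigr)\qquad\text{for all }R\in\mathcal R.
\]
\end{proposition}

The last inequality can be rewritten as
\begin{equation}\label{approx}
\tfrac34\nu(R)-\tfrac18\varepsilon\ \leq\ \hat\nu(R)\ \leq\ \tfrac43\nu(R)+\tfrac16\varepsilon.
\end{equation}

With a sequence $f_1,\dots,f_s$ of $d$-forks, in which repetitions are allowed, we associate a set and a weight function on $X$:
\begin{equation}\label{Sw}
S=\{a_{f_1},\dots,a_{f_s}\},\qquad w(v)=|\{j\leq s: v\in Z_{f_j}\}|.
\end{equation}

\begin{lemma}\label{orient}
Let $\M$ be a $K_k$-free table of dimension $\delta$, and put $t=\lceil40c_0\,\delta k\log 2k\rceil$. For any $d\in X$ and $F\subseteq X$ there is a sequence of at most $t$ $d$-forks such that $S\subseteq F$ and
\[
w(a_g)<w(b_g)
\]
for every $d$-fork $g$ with $a_g\in F$, $b_g\notin F$ and $Z_g\cap S=\emptyset$.
\end{lemma}

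\begin{proof}
Let $\Omega$ be the set of $d$-forks $f$ with $a_f\in F$ and $b_f\notin F$. If $\Omega=\emptyset$, take the empty sequence. Otherwise put $\varepsilon=1/(2k)$, and for $f,g\in\Omega$ define
\[
\pi(f,g)=3\,[a_f\in Z_g]+[b_g\in Z_f]-2\,[a_g\in Z_f],
\]
where a bracket is $1$ if the statement in it is true and $0$ otherwise.

Draw $f,g$ independently from an arbitrary distribution $\mu$ on $\Omega$. By symmetry we may put
\[
\alpha=\Pr(a_f\in Z_g)=\Pr(a_g\in Z_f),\qquad
\beta=\Pr(b_f\in Z_g)=\Pr(b_g\in Z_f).
\]
The expectation of $\pi(f,g)$ is $\alpha+\beta$. The graph of non-interfering pairs has no clique of size $k$, because $\M$ is $K_k$-free. By Proposition \ref{ms},
\[
1/k\leq\Pr(f\text{ and }g\text{ interfere})\leq2\alpha+2\beta.
\]
So the expectation is at least $\varepsilon$. In particular, for every $\mu$ there is $f$ with $\sum_g\mu(g)\pi(f,g)\geq\varepsilon$. By the minimax theorem, there is one distribution $\nu$ on $\Omega$ with $\sum_f\nu(f)\pi(f,g)\geq\varepsilon$ for all $g\in\Omega$. In terms of the sets
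\[
U_g=\{f\in\Omega: a_f\in Z_g\},\qquad R_v=\{f\in\Omega: v\in Z_f\},
\]
this says that
\begin{equation}\label{game}
3\nu(U_g)+\nu(R_{b_g})-2\nu(R_{a_g})\geq\varepsilon\qquad\text{for all }g\in\Omega.
\end{equation}

Let $\mathcal R$ consist of all $U_g$, $g\in\Omega$, and all $R_v$, $v\in X$. We claim that it shatters no set $\Omega_0$ of $20\delta$ forks. The trace of $U_g$ on $\Omega_0$ is determined by the traces of the three gaps of $g$ on $\{a_f:f\in\Omega_0\}$. By the Sauer--Shelah lemma, this leaves at most $(20e)^{3\delta}<2^{18\delta}$ possibilities. The trace of $R_v$ is determined by which of the at most $60\delta$ gaps occurring in $\Omega_0$ contain $v$. This leaves at most $(60e)^\delta<2^{8\delta}$ possibilities. The total is less than $2^{20\delta}$, as claimed.

Apply Proposition \ref{lls} with $h=20\delta$. It gives a sequence $f_1,\dots,f_s$ in $\Omega$ with $1\leq s\leq t$. Then $S\subseteq F$ and $w(v)=s\,\hat\nu(R_v)$.

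Let $g\in\Omega$ satisfy $Z_g\cap S=\emptyset$. Then $\hat\nu(U_g)=0$, and (\ref{approx}) gives $\nu(U_g)\leq\varepsilon/6$. By (\ref{game}), $\nu(R_{b_g})\geq2\nu(R_{a_g})+\varepsilon/2$. Using (\ref{approx}) twice more,
\[
\hat\nu(R_{b_g})\ \geq\ \tfrac32\nu(R_{a_g})+\tfrac14\varepsilon\ >\ \tfrac43\nu(R_{a_g})+\tfrac16\varepsilon\ \geq\ \hat\nu(R_{a_g}).
\]
Hence $w(a_g)<w(b_g)$.
\end{proof}

\section{Algorithm for the canonical basis of a $K_k$-free table}\label{alg}

The input is a number $k$ and a $K_k$-free table $\M$. We find the dimension $\delta$ by exhaustive search, take $t$ as in Lemma \ref{orient}, and fix a linear order of $X$ for breaking ties. There are four stages.

\medskip

(I) List all \emph{codes} $\lambda=(d,u,V,f_1,\dots,f_s)$, where $d,u\in X$, the set $V$ is an intersection of two rows, not necessarily distinct, and $f_1,\dots,f_s$ are $d$-forks with $0\leq s\leq t$.

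\medskip

(II) For each code, form $S$ and $w$ by (\ref{Sw}), and define a quasi-order on $V$ by
\[
a\preceq b\quad\Longleftrightarrow\quad a\in\varphi(S\cup\{d,b\}).
\]
An element $b$ of a subset of $V$ is \emph{minimal} in that subset if every $a\preceq b$ from the subset also satisfies $b\preceq a$.

\medskip

(III) Consider every gap $H$ that contains $d$, is disjoint from $S\cup u$, and meets $V$. Among the minimal elements of $H\cap V$, select one of least weight $w$, and call it $c(H)$. Let $T_\lambda$ consist of $S\cup u$ and all the selected elements.

\medskip

(IV) Let $\Sigma^*$ consist of $\emptyset\to\varphi(\emptyset)$ and the implications $T_\lambda\to\varphi(T_\lambda)$ for all codes $\lambda$. Convert $\Sigma^*$ to the canonical basis by \cite{D92}.

\medskip

Every code produces an implication that holds on all closed sets. So the algorithm does not need to recognize the useful codes.

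\begin{example}
In Example \ref{three}, the set $Q=X\setminus d$ is quasi-closed. Take $u=x_1$, $V=X\setminus\{d,x_1,y_1\}$ and $s=0$. All elements of $V$ are equivalent under $\preceq$ and have weight $0$. If each block is ordered as $x_i,y_i,z_i$, stage (III) returns
\[
T_\lambda=\{x_1,z_1\}\cup\{x_i,y_i: 2\leq i\leq p\}.
\]
This is one of the $3^p$ bodies with head $d$ in the $D$-basis, and its implication alone rules out $Q$.
\end{example}

\begin{theorem}\label{main}
Let $\M$ be a $K_k$-free table of size $N$ and dimension $\delta$. Its canonical basis has $N^{O(\delta k\log2k)}$ implications and is computed from $\M$ and $k$ in deterministic time $N^{O(\delta k\log 2k)}$, with absolute implied constants. In particular, both bounds are $N^{O(k^2\log2k)}$.
\end{theorem}

\begin{proof}
We show that $\Sigma^*$ is a basis, using Proposition \ref{crit}. Let $Q$ be quasi-closed. If $Q$ meets no gap, then $\varphi(\emptyset)=\varphi(Q)\not\subseteq Q$, so $\emptyset\to\varphi(\emptyset)$ fails on $Q$.

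Otherwise take $u,d,V$ and $F=Q\cap V$ from Lemma \ref{local}. Take the forks given by Lemma \ref{orient} for these $d$ and $F$, and let $\lambda$ be the resulting code. Since $S\subseteq F$, Lemma \ref{local}(a) shows that
\begin{equation}\label{down}
v\in V,\quad a\in F,\quad v\preceq a\quad\Longrightarrow\quad v\in F.
\end{equation}

Let $H$ be any gap that contains $d$ and is disjoint from $S\cup u$. By Lemma \ref{local}(b) it meets $F$. Hence it meets $V$, and $b=c(H)$ is defined. We claim that $b\in F$.

Choose a minimal element $a$ of $H\cap V$ below some element of $H\cap F$. By (\ref{down}), $a\in F$. Suppose $b\notin F$. Then $b\not\preceq a$ by (\ref{down}), and so $a\not\preceq b$ by the minimality of $b$. By (\ref{rule}), there are a gap $G$ containing $a$ and disjoint from $S\cup\{d,b\}$, and a gap $G'$ containing $b$ and disjoint from $S\cup\{d,a\}$. Thus $g=(a,b,H,G,G')$ is a $d$-fork with $a\in F$, $b\notin F$ and $Z_g\cap S=\emptyset$. Lemma \ref{orient} gives $w(a)<w(b)$. This contradicts the selection of $b$ and proves the claim.

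It follows that $T_\lambda\subseteq F\cup u\subseteq Q$. Every gap containing $d$ meets $T_\lambda$, either in $S\cup u$ or in its selected element. So $d\in\varphi(T_\lambda)\setminus Q$, and $T_\lambda\to\varphi(T_\lambda)$ fails on $Q$. Therefore $\Sigma^*$ is a basis.

The number of codes is at most $n^2m^2(n^2m^3+1)^t\leq N^{5t+4}$, and the canonical basis is no longer than $\Sigma^*$. Finding $\delta$ takes time $N^{O(\delta)}$. Each code is processed in time polynomial in $N$ and $t$, and the final conversion is polynomial in $N$ and $|\Sigma^*|$. The last assertion follows from Lemma \ref{dim}.
\end{proof}

\begin{theorem}\label{dich}
For a hereditary class $\mathcal C$ of tables, the following are equivalent.
\begin{itemize}
\item[(1)] Some $K_k$ does not belong to $\mathcal C$.
\item[(2)] The canonical basis of a table in $\mathcal C$ can be computed in time polynomial in the size of the table.
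\item[(3)] The tables in $\mathcal C$ have bases of polynomial size.
\end{itemize}
If these conditions fail, then for every $k$ the class has a table of size $5k+1$ all of whose bases have at least $2^k$ implications.
\end{theorem}

\begin{proof}
If $K_k\notin\mathcal C$, then all tables of $\mathcal C$ are $K_k$-free, and Theorem \ref{main} gives (2). Clearly (2) implies (3). If (1) fails, Example \ref{kuz} with $q=2$ gives the last assertion, so (3) fails.
\end{proof}

\section{Addition and removal of rows}\label{update}

An \emph{$r$-update} of $\M$ is a table on $X$ obtained by removing any number of rows and adding at most $r$ arbitrary subsets of $X$. Note that removing a row also removes every closed set that is not an intersection of the remaining rows.

\begin{theorem}\label{upd}
Let $\M$ be a table of size $N$, let $k\geq1$ and $r\geq0$, and put $\ell=k+r$.
\begin{itemize}
\item[(1)] If $\M$ is $K_k$-free, then the canonical basis of every $r$-update has size $(N+r)^{O(\ell^2\log2\ell)}$ and is computable in time of the same form.
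\item[(2)] If $\M$ contains $K_k$, then every basis of some $1$-update has at least $2^k$ implications.
\item[(3)] If $\M$ is $J_k$-free, then the canonical direct basis and the $D$-basis of every $r$-update have size at most $(N+r)^{2\ell-1}$ and are computable in time $(N+r)^{O(\ell)}$.
\item[(4)] If $\M$ contains $J_k$ and $k\geq2$, then both of these bases have at least $2^k$ implications for some $2$-update.
\end{itemize}
\end{theorem}

\begin{proof}
(1), (3) Suppose an $r$-update contains $K_\ell$. Different indices $i\leq\ell$ use different rows, so at least $k$ indices use only rows of $\M$. Then $\M$ contains $K_k$. The same argument applies to $J_\ell$. Now use Theorems \ref{main} and \ref{cd}.

(2) Keep only the $3k$ rows of a copy of $K_k$, and add the set $A$ of its columns. Subsets of $A$ now have the same closures as in $K_k$. Thus there are $2^k$ non-closed sets all of whose proper subsets are closed. As in Example \ref{kuz}, each of them is a body in every basis.

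(4) Keep only the rows $M_1,\dots,M_k$ of a copy of $J_k$, where $M_i$ omits $d,x_i,y_i$. Add
\[
A_x=\{d,x_1,\dots,x_k\},\qquad A_y=\{d,y_1,\dots,y_k\}.
\]
In the new table, $\varphi(\{x_i\})=A_x\cap\bigcap_{j\neq i}M_j=\{x_i\}$. Likewise $\{y_i\}$ is closed, and so is $\{d\}=A_x\cap A_y$. In particular, none of these columns is repeated. The only gaps containing $d$ are the complements of the $M_i$. Hence, for each of the $2^k$ sets $T$ formed by one element from every pair $\{x_i,y_i\}$, the implication $T\to d$ is in the canonical direct basis. Since $T_\downarrow=T$, it is also in the $D$-basis.
\end{proof}

Call a class \emph{stable} for a given type of basis if, for every fixed $r$, the bases of this type for all $r$-updates of its members have size polynomial in the size of the member.

\begin{corollary}\label{stable}
A hereditary class is stable for the canonical basis if and only if it omits some $K_k$. It is stable for the $D$-basis if and only if it is stable for the canonical direct basis, and this happens if and only if it omits some $J_k$.
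\end{corollary}

\begin{proof}
Sufficiency follows from parts (1) and (3) of Theorem \ref{upd}. For necessity, apply parts (2) and (4) to the tables $K_k$ and $J_k$ themselves, whose size is linear in $k$.
\end{proof}

The subtables of the tables in Example \ref{three} form a class that is stable for the canonical basis and not for the other two.

There is also an estimate that involves no class of tables.

\begin{corollary}
Let $\M$ be a table of size $N$. Let $\kappa$ be the largest $k$ such that $\M$ contains $K_k$, or $0$ if there is none. Let $L$ be the largest size of the canonical basis of a $1$-update of $\M$. Then
\[
\kappa\ \leq\ \log L\ \leq\ O\bigl((\kappa+1)\log^3N\bigr).
\]
\end{corollary}

\begin{proof}
Removing all rows shows that $L\geq1$, and for $\kappa\geq1$ the lower bound is Theorem \ref{upd}(2). Every $1$-update is $K_{\kappa+2}$-free and has dimension at most $\log(N+1)$. As $\kappa\leq N$, Theorem \ref{main} gives the upper bound.
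\end{proof}

In the SHE problem the input is a basis, and no table is provided. Let $\Mi(\F)$ be the family of \emph{meet-irreducible} sets of $\F$, the closed sets other than $X$ that are not intersections of strictly larger closed sets. It is a table for $\F$, and its rows occur in every table for $\F$. So $\F$ has a $K_k$-free table exactly when $\Mi(\F)$ is $K_k$-free.

\begin{theorem}\label{she}
Fix $k$ and $r$. There is an algorithm which, given any basis $\Sigma$ of a closure system $\F$ on $X$ that has a $K_k$-free table, and any sets $A_1,\dots,A_r\subseteq X$, computes $\Mi(\F)$ and the canonical basis of $\F(A_1)\cdots(A_r)$ in time polynomial in $|X|+|\Sigma|$.
\end{theorem}

\begin{proof}
We recover the table by the usual search for counterexamples, compare \cite{Kh95}. Let $\varphi$ be the closure operator of $\F$, which is computed from $\Sigma$ by forward chaining. We maintain a family $\M\subseteq\Mi(\F)$, initially empty. It is always $K_k$-free, and it has at most $(n+1)^{2k}$ rows by Lemma \ref{dim}. So Theorem \ref{main} yields a basis $\Sigma'$ of $\F_\M$ in polynomial time.

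Suppose there are $(T\to T')\in\Sigma'$ and $d\in T'\setminus\varphi(T)$. Extend $\varphi(T)$ greedily to a maximal member $M$ of $\F$ omitting $d$. All strictly larger closed sets contain $d$, so $M$ is meet-irreducible. The implication $T\to T'$ fails on $M$, so $M\notin\M$. Add $M$ to $\M$ and repeat.

After at most $(n+1)^{2k}$ additions no such implication exists. Then $\Sigma'$ holds on all members of $\F$, so $\F\subseteq\F_\M\subseteq\F$, and $\M=\Mi(\F)$. The table $\M\cup\{A_1,\dots,A_r\}$ defines $\F(A_1)\cdots(A_r)$, and Theorem \ref{upd}(1) completes the proof.
\end{proof}

\section{Remarks on the complexity bounds}

The exponents in Theorems \ref{cd} and \ref{main} must grow with $k$. The table of Example \ref{kuz} has size $N=2kq+k+1$, and all its bases have at least $q^k$ implications, which is of order $N^k$ for fixed $k$. Only $k$ of its gaps are not singletons, so it is $J_{k+1}$-free and $K_{k+1}$-free. Two distinct gaps share at most one column, so its dimension is at most $2$.

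Thus the exponent in Theorem \ref{cd} is optimal up to a constant factor. For tables of bounded dimension, the exponent in Theorem \ref{main} is optimal up to a factor $O(\log 2k)$. For general $K_k$-free tables the best exponent lies between $k-1$ and $O(k^2\log2k)$, and we do not know whether it is linear.

Theorem \ref{dich} measures time by the size of the table alone. It does not decide which classes containing every $K_k$ admit an output-polynomial algorithm. Finally, our algorithm lists all codes and recomputes the basis after each update. It establishes polynomial time for fixed $k$, and we make no claim about its speed in practice.

\end{document}
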